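\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Sc}{S_{\rm calm}}
\newcommand{\Sl}{S_{\rm lm}}
\newcommand{\Sk}{S_{\rm KKT}}

\begin{document}

\title{Aubin property and local uniqueness of calm local minimax points under coupled constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calm local minimax points were introduced in order to obtain second-order optimality conditions for nonconvex--nonconcave minimax problems. We show that calmness also governs their behavior under perturbation. In our setting the outer variable is unconstrained, the objective is weakly concave and possibly nonsmooth, and the coupled constraint is $\varphi(x,y)\in D$, where $\varphi$ is $C^{1,1}$, $D$ is any closed convex set, and Robinson stability holds. We prove that if the set of calm local minimax points has the Aubin property with respect to linear perturbations of the objective, then it is locally single-valued. In that case there is no other KKT point nearby, and a regularized value function is strongly convex. The implication fails for local minimax points and for KKT points: each of these sets can have the Aubin property and be three-valued. For calm local minimax points with a common modulus, we characterize the Aubin property by second-order conditions at nearby KKT points. These conditions require neither unique multipliers, nor strict complementarity, nor a nonsingular inner Hessian.

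\vskip 10 true pt
\noindent{\bf Key words.}\quad Minimax problem, Coupled constraints, Calm local minimax point, Aubin property, Tilt stability, Second-order condition
\end{abstract}

\section{Introduction}

This paper concerns the couple-constrained minimax problem
\begin{equation}\label{minimax}\tag{Min-Max}
\min_{x\in\R^n}\ \max_{y\in Y(x)} f(x,y),\qquad Y(x):=\{y\in\R^m\mid \varphi(x,y)\in D\},
\end{equation}
and its tilt perturbations, in which $f$ is replaced by
$$f_v(x,y):=f(x,y)-\ip ax-\ip by,\qquad v=(a,b).$$
The set $D$ is closed and convex, and $\varphi$ is $C^{1,1}$. The objective is \emph{weakly concave}: near the point of interest, $f-\frac L2\|\cdot\|^2$ is concave for some $L>0$. Every $C^{1,1}$ function has this property, and so does the minimum of finitely many such functions. In particular, $f$ need not be convex in $x$ or concave in $y$. Coupled constraints arise in adversarial resource allocation and network flow models, and they make even strongly convex--strongly concave problems NP-hard \cite{THZ}.

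Local minimax points were defined by Jin, Netrapalli and Jordan \cite{JNJ}, and for coupled constraints by Dai and Zhang \cite{DZ20}. At such a point $y$ is a local maximizer, and every small move of $x$ can be answered by a small move of $y$ that restores the value. Ma, Yao, Ye and Zhang \cite{MYYZ} called the point \emph{calm} if the answer can be kept within a constant multiple of the move. Ma and Ye \cite{MY} carried this notion over to coupled constraints, studied its first- and second-order optimality conditions, and proposed it as the basis for a complete local theory. Calmness also appears in the analysis of algorithms \cite{CKK,HS}.

A local theory must also say how solutions react to perturbations. Dai and Zhang \cite{DZ21} gave sufficient conditions for stability when the data are $C^2$ and the inner problem satisfies the Jacobian uniqueness conditions. These comprise linear independence of the active gradients, strict complementarity and second-order sufficiency. We ask instead what stability itself implies, and we start from the Aubin property, which allows several solutions.

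For variational inequalities over polyhedra, Dontchev and Rockafellar \cite{DR96} proved that the Aubin property forces local uniqueness. Analogues for KKT systems at local minimizers of second-order cone and semidefinite programs were obtained only recently \cite{CCSZhang,CCSZhu}. At saddle points the implication fails already for $C^{1,1}$ functions of two variables \cite[Example BE.4]{KK}. One might therefore expect no such theorem for minimax problems.

The answer depends on the solution concept. Let $\Sc(v)$, $\Sl(v)$ and $\Sk(v)$ be the sets of calm local minimax points, local minimax points and KKT points of the tilted problem. Assume that the constraint system is Robinson stable at the reference point. Then, locally,
$$\Sc(v)\subseteq\Sl(v)\subseteq\Sk(v).$$
We prove that \emph{the Aubin property forces local uniqueness for the first of these mappings, and for neither of the other two}.

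To illustrate the accompanying second-order criterion, let $f$ be quadratic with Hessian $A$, let $\gph Y$ be a convex polyhedron, and let $Y(x)\neq\emptyset$ for $x$ near $\bar x$. At a KKT point $\bar z=(\bar x,\bar y)$, put
$$\mathcal K:=T_{\gph Y}(\bar z)\cap\{\nabla f(\bar z)\}^\perp,\qquad \mathcal K^+:=\mathcal K-\mathcal K,\qquad \mathcal K^-:=\mathcal K\cap(-\mathcal K),$$
where $T_{\gph Y}$ is the tangent cone. Then $\Sc$ has the Aubin property around $(0,\bar z)$ if and only if the following three conditions hold.
\begin{itemize}
\item[(P1)] $\ip w{Aw}\le0$ for every $w=(0,h)\in\mathcal K^+$.
\item[(P2)] For every $u\ne0$ there is $w=(u,h)\in\mathcal K^-$ with $\ip w{Aw}>0$.
\item[(P3)] The bilinear form $\ip{w}{Aw'}$ is nondegenerate on $\mathcal K^+$.
\end{itemize}

Our results for \eqref{minimax}, under Robinson stability, are the following.
\begin{itemize}
\item If $\Sc$ has the Aubin property, then it is locally single-valued and agrees with $\Sk$. The inner solution is then a maximizer over a fixed ball, and a regularized value function is strongly convex (Theorems \ref{main} and \ref{constrained}). No bound on the calmness moduli of the perturbed solutions is assumed.
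\item For calm local minimax points with a common modulus, the Aubin property is equivalent to uniform second-order conditions at nearby KKT points. These also give the exact Lipschitz modulus (Theorems \ref{second} and \ref{constrained}).
\item With a $C^{1,1}$ objective and two quadratic coupled constraints satisfying the Mangasarian--Fromovitz constraint qualification (MFCQ), $\Sl$ can have the Aubin property and take three values for almost every small tilt (Example \ref{ex1}).
\end{itemize}
Constraints on $x$ are covered only in Lagrangian form, as explained in Section \ref{sec5}.

The main difficulty is that the calm local minimax points form an unknown subset of the KKT set, which need not be closed or relatively open. We handle this by a continuation principle that transfers openness from one system of coordinates to another on such a subset.

Section \ref{sec2} contains the preliminaries and the continuation principle. Section \ref{sec3} recalls the solution concepts and derives their second-order consequences. The main theorems are proved in Section \ref{sec4} for nonsmooth objectives. Section \ref{sec5} treats set constraints and gives the counterexamples, and Section \ref{sec6} concludes.

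\section{Notations and Preliminaries}\label{sec2}

{\bf Notations:} Norms are Euclidean. We write $\B$ for the closed unit ball and $\B_r(z)$ for the closed ball with center $z$ and radius $r$. A set is locally closed if it is the intersection of an open set and a closed set. We abbreviate $z=(x,y)$, $v=(a,b)$ and $F_v:=F-\ip v\cdot$.

\begin{definition}[Aubin property \cite{DR09}]
A set-valued mapping $M$ has the Aubin property around $(0,\bar z)$ with constant $\ell>0$ if $\bar z\in M(0)$ and there are neighborhoods $V$ of $0$ and $Z$ of $\bar z$ such that
\begin{equation}\label{aubin}
M(v)\cap Z\subseteq M(v')+\ell\|v-v'\|\B\qquad\forall v,v'\in V.
\end{equation}
A function $z(\cdot)$ defined near $0$, with $z(0)=\bar z$, is a single-valued localization of $M$ if there is a neighborhood $Z$ of $\bar z$ with $M(v)\cap Z=\{z(v)\}$ for all small $v$.
\end{definition}

Let $F:\R^k\to\R$ be such that $F-\frac L2\|\cdot\|^2$ is concave. Its superdifferential $\partial F(z)$ consists of the vectors $v$ with
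\begin{equation}\label{wc}
F(z')\le F(z)+\ip v{z'-z}+\tfrac L2\|z'-z\|^2\qquad\forall z'.
\end{equation}
It equals both the Fr\'echet superdifferential and the Clarke generalized gradient. It is nonempty, convex and locally bounded, and its graph $\Gamma:=\gph\partial F$ is closed.

Fix $t\in(0,1/L)$ and define
\begin{equation}\label{env}
G(\zeta):=\max_z\Big\{F(z)-\frac1{2t}\|z-\zeta\|^2\Big\}.
\end{equation}
We use the following standard facts \cite{PR96,RW}. The function $G$ is $C^{1,1}$, and $G+\frac1{2t}\|\cdot\|^2$ is convex. One has $(z,v)\in\Gamma$ if and only if $z$ is the maximizer in \eqref{env} for $\zeta=z-tv$, and then $\nabla G(\zeta)=v$. Thus $\zeta=z-tv$ maps $\Gamma$ onto $\R^k$ in a bi-Lipschitz way. Null sets in $\Gamma$ are defined through this chart.

We call $\gamma=(z,v)\in\Gamma$ \emph{regular} if $\nabla G$ is differentiable at $\zeta$. By Rademacher's theorem, almost every point is regular. At a regular point the matrix $\Sigma:=\nabla^2G(\zeta)$ is symmetric, and $I+t\Sigma\succeq0$. Let $E$ be the range of $I+t\Sigma$, and let $H:=\Sigma(I+t\Sigma)^{-1}$ on $E$. The tangent space of $\Gamma$ at $\gamma$ is
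$$T(\gamma):=\{(\omega+t\Sigma\omega,\Sigma\omega)\mid\omega\in\R^k\}=\{(w,q)\mid w\in E,\ q-Hw\in E^\perp\}.$$
Put $Q(w):=\ip w{Hw}$ for $w\in E$, and $Q(w):=-\infty$ otherwise. Then $Q(w)=\ip wq$ for all $(w,q)\in T(\gamma)$. Such generalized quadratic forms go back to Rockafellar \cite{R85}; see also \cite{GO}. We include a proof of the property we need.

\begin{proposition}[second subderivative at a regular point]\label{quot}
Let $(z,v)\in\Gamma$ be regular, and let $\Delta_r(w):=2r^{-2}\big(F_v(z+rw)-F_v(z)\big)$. Then
$$Q(w)=\limsup_{r\downarrow0,\ w'\to w}\Delta_r(w')\le L\|w\|^2 .$$
If $(z+rw_r,v_r)\in\Gamma$ has chart coordinate $\zeta+r\omega+o(r)$, then $w_r\to w:=\omega+t\Sigma\omega$ and $\Delta_r(w_r)\to Q(w)$.
\end{proposition}

\begin{proof}
Take $z'=z+rw'$ and $\zeta'=\zeta+r\omega'$ in the inequality $F(z')\le G(\zeta')+\frac1{2t}\|z'-\zeta'\|^2$, and expand $G$ to second order. For bounded $w'$ and $\omega'$ this gives
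$$\Delta_r(w')\le\ip{\omega'}{\Sigma\omega'}+t^{-1}\|w'-\omega'\|^2+o(1),$$
with equality when $z'$ is the maximizer for $\zeta'$. In an eigenbasis of $\Sigma$ one checks that the infimum of $\ip\omega{\Sigma\omega}+t^{-1}\|w-\omega\|^2$ over $\omega$ equals $Q(w)$, and that it is attained when $w=\omega+t\Sigma\omega$. Both limit formulas follow. The upper bound comes from \eqref{wc}.
\end{proof}

\begin{definition}[open and nonsingular coordinates]
Let $K\subseteq\Gamma$, and let $\Theta:\R^{2k}\to\R^k$ be linear.
\begin{itemize}
\item[(i)] $\Theta$ is $\lambda$-open on $K$ if for each $\gamma\in K$ and all sufficiently small $p$ there is $\gamma'\in K$ with $\Theta(\gamma'-\gamma)=p$ and $\|\gamma'-\gamma\|\le\lambda\|p\|$. It is open on $K$ if this holds for some $\lambda$.
\item[(ii)] $\Theta$ is $\lambda$-nonsingular on $K$ if, for almost every $\gamma\in K$, we have $\|\dot\gamma\|\le\lambda\|\Theta\dot\gamma\|$ for all $\dot\gamma\in T(\gamma)$.
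\end{itemize}
\end{definition}

The next lemma is our basic tool. It combines the Fubini argument in Clarke's inverse function theorem \cite{Clarke} with the Lyusternik--Graves iteration \cite{DR09}. The set $K$ is not assumed to have interior points in $\Gamma$.

\begin{lemma}[continuation principle]\label{cont}
Let $K\subseteq\Gamma$ be locally closed, let $\Theta$ be open on $K$, and let $\gamma_0\in K$.
\begin{itemize}
\item[(a)] Let $p\in\R^k$, and let $C\subseteq\R^{2k}$ be closed and convex. Suppose that, for almost every $\gamma\in K$, each $\dot\gamma\in T(\gamma)$ with $\Theta\dot\gamma=p$ lies in $C$. Consider the system
\begin{equation}\label{sys}
\gamma\in K,\qquad \Theta(\gamma-\gamma_0)=sp,\qquad\gamma-\gamma_0\in sC.
\end{equation}
If all its solutions $\gamma$ with $s\in[0,1]$ lie in a compact subset of $K$, then it has a solution with $s=1$.
\item[(b)] Suppose that, for one $\lambda$, all maps on the segment $[\Theta,\Theta']$ are $\lambda$-nonsingular on $K$. Then $\Theta'$ is open on $K$. If in addition $\Theta$ is injective on $K$ near $\gamma_0$, then $\|\gamma'-\gamma\|\le\lambda\|\Theta'(\gamma'-\gamma)\|$ for all $\gamma,\gamma'\in K$ near $\gamma_0$.
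\end{itemize}
\end{lemma}

\begin{proof}
Let $\Theta$ be $\mu$-open. We first lift segments. Let $\gamma_1\in K$ and $p'$ be such that $K\cap\B_{\mu\|p'\|}(\gamma_1)$ is compact. There is a largest $s\in[0,1]$ for which some $\gamma\in K$ satisfies $\Theta(\gamma-\gamma_1)=sp'$ and $\|\gamma-\gamma_1\|\le\mu s\|p'\|$. Openness forces $s=1$. Apply this fact $j$ times in succession with $p'/j$, and let $j\to\infty$. The Arzel\`a--Ascoli theorem gives a $\mu\|p'\|$-Lipschitz curve $\gamma:[0,1]\to K$ with $\gamma(0)=\gamma_1$ and $\Theta\gamma(s)=\Theta\gamma_1+sp'$. We call it a lift.

(a) Let $\mathcal N\subseteq K$ be the null set of exceptional and nonregular points. Its image $\Theta\mathcal N$ is null in $\R^k$. Put $C':=C\cap\mu\|p\|\B$, and fix $\gamma_1\in K$ and a small $\sigma>0$. By Fubini's theorem and openness, there are points $\gamma^j\to\gamma_1$ in $K$ such that $\Theta\gamma^j+s\sigma p\notin\Theta\mathcal N$ for almost every $s\in[0,1]$. A lift of this segment from $\gamma^j$ has its velocity in $\sigma C'$ for almost every $s$. Integrating and letting $j\to\infty$, we obtain $\gamma\in K$ with
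$$\Theta(\gamma-\gamma_1)=\sigma p,\qquad\gamma-\gamma_1\in\sigma C'.$$
Now consider \eqref{sys} with $C'$ in place of $C$. Its solutions $(\gamma,s)$ form a nonempty compact set, so one of them has a largest $s$. Since $sC'+\sigma C'=(s+\sigma)C'$, the preceding step shows that $s=1$.

(b) If a map on the segment is open, then it is $\lambda$-open, by (a) with $C=\lambda\|p\|\B$. After dividing the segment into finitely many pieces, we may therefore assume that $\Theta$ is $\lambda$-open and $\|\Theta'-\Theta\|\le1/(2\lambda)$. Given $\gamma^0\in K$ and a small $p^0$, use lifts to choose $\gamma^{j+1}\in K$ with
$$\Theta(\gamma^{j+1}-\gamma^j)=p^j,\qquad\|\gamma^{j+1}-\gamma^j\|\le\lambda\|p^j\|,$$
and put $p^{j+1}:=(\Theta-\Theta')(\gamma^{j+1}-\gamma^j)$. Then $\|p^{j+1}\|\le\|p^j\|/2$. The limit $\gamma\in K$ satisfies $\Theta'(\gamma-\gamma^0)=p^0$ and $\|\gamma-\gamma^0\|\le2\lambda\|p^0\|$. Hence $\Theta'$ is open.

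Suppose that $\Theta$ is injective near $\gamma_0$, and let $\gamma,\gamma'\in K$ be close to $\gamma_0$. A lift from $\gamma$ with $p'=\Theta(\gamma'-\gamma)$ must end at $\gamma'$, so $\|\gamma'-\gamma\|\le\lambda\|\Theta(\gamma'-\gamma)\|$. It follows that $\Theta'$ is injective near $\gamma_0$, and the same argument then applies to $\Theta'$.
\end{proof}

\section{Concepts of optimality and their second-order consequences}\label{sec3}

\begin{definition}[local and calm local minimax points \cite{DZ20,JNJ,MYYZ,MY}]
Let $\hat y$ be a local maximizer of $f(\hat x,\cdot)$ on $Y(\hat x)$. The point $(\hat x,\hat y)$ is a local minimax point if for every $x$ near $\hat x$ there is a response $y_x\in Y(x)$ such that
$$f(x,y_x)\ge f(\hat x,\hat y),\qquad y_x\to\hat y\ \text{ as }x\to\hat x.$$
It is a calm local minimax point with modulus $\kappa$ if the responses can be chosen with $\|y_x-\hat y\|\le\kappa\|x-\hat x\|$.
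\end{definition}

In the language of \cite{MY}, the modulus $\kappa$ corresponds to the radius function $\tau(\delta)=\kappa\delta$. We write $S_\kappa(v)$ for the set of calm local minimax points of the tilted problem with modulus $\kappa$, so that $\Sc(v)=\bigcup_\kappa S_\kappa(v)$.

In this section and the next, all solution mappings refer to the nonsmooth problem
\begin{equation}\label{free}
\min_{x\in\R^n}\max_{y\in\R^m}F_v(x,y),\qquad F-\tfrac L2\|\cdot\|^2\ \text{ concave on }\R^{n+m},
\end{equation}
and $\Sk:=(\partial F)^{-1}$. Global weak concavity is no restriction, because a concave function on a ball agrees on a smaller ball with a finite concave function on the whole space. Points of $\Gamma$ are written $\gamma=(z,v)=(x,y,a,b)$, and tangent vectors are written $(w,q)=(u,h,\alpha,\beta)$.

At a regular point we consider the following conditions.
\begin{itemize}
\item[(Q1)] $Q(0,h)\le0$ for all $h\in\R^m$.
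\item[(Q2)$_\kappa$] For every $u\in\R^n$ there is $h$ with $\|h\|\le\kappa\|u\|$ and $Q(u,h)\ge0$.
\item[(Q3)$_\ell$] $\|w\|\le\ell\|q\|$ for all $(w,q)\in T(\gamma)$.
\end{itemize}
The first two have the form of the second-order necessary conditions in \cite{MYYZ,MY}. The third says that $H$ has no eigenvalue in $(-1/\ell,1/\ell)$.

\begin{proposition}[necessary conditions]\label{nec}
Let $z\in\Sl(v)$.
\begin{itemize}
\item[(i)] $(z,v)\in\Gamma$.
\item[(ii)] If $z\in\Sc(v)$, then $a$ is the only vector $a'$ with $(a',b)\in\partial F(z)$.
\item[(iii)] If $z\in S_\kappa(v)$ and $(z,v)$ is regular, then {\rm(Q1)} and {\rm(Q2)}$_\kappa$ hold.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $z=0$, $v=0$ and $F(0)=0$.

(i) Suppose that $0\notin\partial F(0)$. By separation and upper semicontinuity of $\partial F$, there is a direction $(u,h)$ along which $F$ decreases strictly throughout a neighborhood of $0$. For small $s>0$ we get $F(0,y_{su}-sh)>F(su,y_{su})\ge0$. This contradicts the local maximality of $y=0$.

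(ii) For $x=-sa'$ and a calm response, \eqref{wc} gives $0\le F(x,y_x)\le-s\|a'\|^2+O(s^2)$. Hence $a'=0$.

(iii) Let $h$ be a cluster point of $y_{ru}/r$ as $r\downarrow0$. Then $\|h\|\le\kappa\|u\|$, and $Q(u,h)\ge0$ by Proposition \ref{quot}. This proves (Q2)$_\kappa$.

It follows that $E$ projects onto $\R^n$. Hence the derivative at $0$ of the continuous map $\zeta\mapsto x(\zeta)$ has a right inverse $R$. To prove (Q1), it suffices to consider $(0,h)=\omega+t\Sigma\omega\in E$. For each $\epsilon>0$ and all small $r$, the map $p\mapsto p-x(r\omega+Rp)$ sends $\epsilon r\B$ into itself. By Brouwer's theorem, there are points of $\Gamma$ with chart coordinate $r\omega+o(r)$ and with $x=0$. At these points $F\le0$, so $Q(0,h)\le0$ by Proposition \ref{quot}.
\end{proof}

The following estimate does not involve $\kappa$. This is what allows us to treat solutions whose calmness moduli are unbounded.

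\begin{lemma}[estimates on a tangent space]\label{alg}
Suppose that {\rm(Q1)}, {\rm(Q2)}$_\kappa$ and {\rm(Q3)}$_\ell$ hold at a regular point $\gamma$. Put $\eta:=1/(3\ell)$, and for $(w,q)\in T(\gamma)$ put $d:=\beta-\eta h$. Then
\begin{equation}\label{key}
\|w\|^2\le20\ell\ip u\alpha+68\ell^2\|d\|^2\qquad\forall(w,q)\in T(\gamma).
\end{equation}
There is a linear map $J$ with $Q(u,Ju)>0$ for all $u\neq0$. Moreover, with a constant $C_0$ depending only on $L$, $\ell$ and $\kappa$,
\begin{equation}\label{key2}
\|(w,q)\|\le C_0\|(u,d)\|\qquad\forall(w,q)\in T(\gamma).
\end{equation}
\end{lemma}

\begin{proof}
We first show that $H$ has $n$ positive eigenvalues. For $\epsilon>0$ consider
$$\psi_\epsilon(u):=\max_h\{Q(u,h)-\epsilon\|h\|^2\}+\|u\|^2/(2\ell).$$
By (Q1) and (Q2)$_\kappa$, the maximum is finite and the maximizer is linear in $u$. If $\epsilon\kappa^2<1/(2\ell)$, then $\psi_\epsilon$ is positive definite. Hence $Q(w)>-\|w\|^2/(2\ell)$ for all nonzero $w$ in an $n$-dimensional subspace of $E$. By the Courant--Fischer theorem and (Q3)$_\ell$, there is an $n$-dimensional subspace $E_+$ on which $Q(w)\ge\|w\|^2/\ell$. By (Q1), $E_+$ projects onto $\R^n$.

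Let $B$ be the symmetric bilinear form on $E$ with $B(w,w)=Q(w)-\eta\|h\|^2$. On $E_0:=\{w\in E\mid u=0\}$ we have $B(w,w)\le-\eta\|w\|^2$. The $B$-orthogonal complement of $E_0$ in $E$ is therefore the range of a linear map $\Lambda u=(u,Ju)$. Define a symmetric matrix $P$ by
$$\ip u{Pu}:=B(\Lambda u,\Lambda u)=\max_h\{Q(u,h)-\eta\|h\|^2\}.$$
Testing with $E_+$ shows that $P\succ0$. In particular, $Q(u,Ju)>0$ for $u\ne0$.

The relation $(w,q)\in T(\gamma)$ means that $w\in E$ and $B(w,w')=\ip{(\alpha,d)}{w'}$ for all $w'\in E$. Write $w=\Lambda u+w_0$ with $w_0\in E_0$. Testing with $w_0$ and with the range of $\Lambda$ gives
\begin{equation}\label{split}
\|w_0\|\le3\ell\|d\|,\qquad Pu=\Lambda^T(\alpha,d)=\alpha+J^Td .
\end{equation}
By (Q3)$_\ell$ and $\ell\eta=1/3$, we have $\|w\|\le\frac32\ell\|(\alpha,d)\|$. Since $\dim T(\gamma)=n+m$, it follows that $(\alpha,d)$ takes all values, and
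$$\|\Lambda P^{-1}\Lambda^T(\alpha,d)\|=\|w-w_0\|\le5\ell\|(\alpha,d)\|.$$
Thus $\|\Lambda P^{-1/2}\|^2\le5\ell$, that is,
\begin{equation}\label{coer}
\|\Lambda u\|^2\le5\ell\ip u{Pu}\qquad\forall u.
\end{equation}
By \eqref{split}, $\|\Lambda u\|^2\le5\ell\ip u\alpha+5\ell\|\Lambda u\|\|d\|$. Hence $\|\Lambda u\|^2\le10\ell\ip u\alpha+25\ell^2\|d\|^2$. Since $\|w\|^2\le2\|\Lambda u\|^2+2\|w_0\|^2$, we obtain \eqref{key}.

By \eqref{split} and \eqref{coer}, the estimate \eqref{key2} follows once $P$ is bounded. Given $u$, let $\tilde w=(u,h)$ be as in (Q2)$_\kappa$. Write $\tilde w=\Lambda u+e$ with $e\in E_0$, and put
$$\sigma^2:=-B(e,e)=-B(\tilde w,e)\ge\eta\|e\|^2 .$$
The form $\Pi:=L\ip\cdot\cdot-B$ is positive semidefinite on $E$. It satisfies $\Pi(\tilde w,\tilde w)\le(L+\eta)\|\tilde w\|^2$ and $\Pi(e,e)\le(1+L/\eta)\sigma^2$. By the Cauchy--Schwarz inequality,
$$\sigma^2=\Pi(\tilde w,e)-L\ip{\tilde w}e\le(2L+\eta)\eta^{-1/2}\|\tilde w\|\sigma .$$
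Therefore $\ip u{Pu}=B(\tilde w,\tilde w)+\sigma^2\le\big(L+(2L+\eta)^2/\eta\big)(1+\kappa^2)\|u\|^2$.
\end{proof}

\section{The Aubin property for the minimax problem}\label{sec4}

In the proofs of this section we take $\bar z=0$. Given $\ell>0$, we put $\eta:=1/(3\ell)$ and use the linear coordinates
$$c:=b-\eta y,\qquad\xi:=y-tb .$$
Let $\Gamma_x$ and $G_x$ be the objects of Section \ref{sec2} for the function $F(x,\cdot)$. If $\gamma\in\Gamma$, then $(y,b)\in\Gamma_x$, its chart coordinate is $\xi$, and $b=\nabla G_x(\xi)$. Since $y$ maximizes a strongly concave function that depends continuously on $(x,\xi)$, the pair $(y,b)$ and the value $G_x(\xi)$ are continuous functions of $(x,\xi)$.

For two points $\gamma_0,\gamma_1\in\Gamma$, the integrated form of \eqref{key} is
\begin{equation}\label{star}
\|z_1-z_0\|^2\le20\ell\ip{x_1-x_0}{a_1-a_0}+68\ell^2\|c_1-c_0\|^2 .
\end{equation}
We first record what this inequality implies for the value function.

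\begin{lemma}[the regularized value function]\label{value}
Let $0\in\Gamma$, and suppose that $G_x$ is concave on a fixed ball around $0$ for all small $x$.
\begin{itemize}
\item[(a)] There is $r>0$ such that every $\gamma\in\Gamma$ near $0$ satisfies
\begin{equation}\label{inner}
F(x,y')\le F(x,y)+\ip b{y'-y}\qquad\forall y'\in\B_r(0).
\end{equation}
For such $\gamma$, the point $y$ is the unique maximizer in
$$W(x,c):=\max_{y'\in\B_r(0)}\Big\{F(x,y')-\frac\eta2\|y'\|^2-\ip c{y'}\Big\}.$$
In particular, $(x,c)$ determines $(y,b)$.
\item[(b)] Suppose also that $\gamma\mapsto(x,c)$ is a homeomorphism between neighborhoods of $0$ in $\Gamma$ and in $\R^{n+m}$, and that \eqref{star} holds for all $\gamma_0,\gamma_1\in\Gamma$ near $0$. Then, for all small $c$, the function $W(\cdot,c)$ is $C^1$ and strongly convex with modulus $1/(24\ell)\le 1/(20\ell)$ on a fixed ball around $0$, and $\nabla_xW(x,c)=a$.
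\end{itemize}
\end{lemma}

\begin{proof}
(a) If $r$ and $\gamma$ are small, then $\xi$ and $y'-tb$ lie in the ball of concavity. Hence
\begin{align*}
F(x,y')&\le G_x(y'-tb)+\tfrac t2\|b\|^2\\
&\le G_x(\xi)+\ip b{y'-y}+\tfrac t2\|b\|^2=F(x,y)+\ip b{y'-y}.
\end{align*}
Substituting $b=c+\eta y$, we see that the expression defining $W$ is smaller at $y'$ than at $y$ by at least $\frac\eta2\|y'-y\|^2$.

(b) Let $c_0=c_1=c$. Applying \eqref{wc} at $\gamma_0$ and at $\gamma_1$ gives
\begin{align*}
\ip{a_1}{x_1-x_0}-\tfrac L2\|z_1-z_0\|^2&\le W(x_1,c)-W(x_0,c)\\
&\le\ip{a_0}{x_1-x_0}+\tfrac L2\|z_1-z_0\|^2 .
\end{align*}
By \eqref{star} and the continuity of $a$, we have $\|z_1-z_0\|^2=o(\|x_1-x_0\|)$ as $x_1\to x_0$. Thus $\nabla_xW=a$, and \eqref{star} shows that this gradient is strongly monotone with the stated modulus.
\end{proof}

We can now prove the main theorem. It applies to $\Sc$, to each $S_\kappa$, and to any other family of calm local minimax points.

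\begin{theorem}[the Aubin property implies local uniqueness]\label{main}
Consider problem \eqref{free}. Let $M(v)\subseteq\Sc(v)$ for all $v$, and suppose that $M$ has the Aubin property around $(0,\bar z)$ with constant $\ell$. Then there are $r,r'>0$ such that the following statements hold.
\begin{itemize}
\item[(a)] The mappings $M$, $\Sc$, $\Sl$ and $\Sk$ have a common single-valued localization $z(v)=(x(v),y(v))$, and it is Lipschitz with constant $\ell$.
\item[(b)] For all small $v$, the point $y(v)$ maximizes $F_v(x(v),\cdot)$ over $\B_r(\bar y)$.
\item[(c)] For all small $v$, the function
$$V_v(x):=\max_{y\in\B_r(\bar y)}\Big\{F_v(x,y)-\frac1{6\ell}\|y-y(v)\|^2\Big\}$$
is $C^1$ and strongly convex with modulus $1/(24\ell)$ on $\B_{r'}(\bar x)$. It attains its minimum value $F_v(z(v))$ at $x(v)$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose bounded open sets $Z$ and $V$ in \eqref{aubin}. Let $K_0$ be the set of $(z,v)\in Z\times V$ with $z\in M(v)$, and let $K$ be its closure in $Z\times V$. By Proposition \ref{nec}(i), $K$ is a locally closed subset of $\Gamma$. Proposition \ref{nec}(ii) at the origin, together with the closedness and local boundedness of $\partial F$, gives
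\begin{equation}\label{small}
\gamma\in\Gamma,\quad(z,b)\to0\quad\Longrightarrow\quad a\to0 .
\end{equation}
The proof has four steps.

{\bf Step 1:} \emph{The maps $v$, $(a,c)$ and $(x+\epsilon a,c)$, for $0<\epsilon\le1$, are open on $K$.}

Let $(z,v)\in K$ be the limit of points $(z^j,v^j)\in K_0$, and let $v'$ be close to $v$. There are $\tilde z^j\in M(v')$ with $\|\tilde z^j-z^j\|\le\ell\|v'-v^j\|$. A cluster point $z'$ of this sequence satisfies $(z',v')\in K$ and $\|z'-z\|\le\ell\|v'-v\|$. Thus $v$ is open on $K$.

Suppose that $(z,v)$ is regular. The last estimate shows that for every $q$ there is a tangent vector $(w,q)$ with $\|w\|\le\ell\|q\|$. Since the tangent space has dimension $n+m$, (Q3)$_\ell$ holds. Hence $\nabla^2G(\zeta)$ is invertible, and $z$ is isolated in $\Sk(v)$. Taking $v'=v$ above, we get $\tilde z^j=z$ for large $j$. Therefore
\begin{equation}\label{reg}
\text{every regular point of $K$ belongs to $K_0$.}
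\end{equation}
By Proposition \ref{nec}(iii) and Lemma \ref{alg}, the estimate \eqref{key} holds at every regular point of $K$.

The maps on the segment from $v$ to $(a,c)$ are uniformly nonsingular on $K$, by (Q3)$_\ell$ and $\ell\eta=1/3$. The maps on the segment from $(a,c)$ to $(x+\epsilon a,c)$ have the form $(\theta_1a+\theta_2x,c)$ with $\theta_1\in[\epsilon,1]$ and $\theta_2\in[0,1]$. If $p=\theta_1\alpha+\theta_2u$, then $\ip u\alpha\le\|u\|\|p\|/\epsilon$. So \eqref{key} bounds $w$, and then $q$, by a multiple of $\|(p,d)\|$ that depends only on $\ell$ and $\epsilon$. The claim follows from Lemma \ref{cont}(b).

{\bf Step 2:} \emph{If $\gamma_0\in K$ and $(x_1,c_1)$ are close enough to $0$, then there is $\gamma_1\in K$ with coordinates $(x_1,c_1)$ such that \eqref{star} holds. Moreover, $\gamma_1\to0$ as $(\gamma_0,x_1,c_1)\to0$.}

Put $p:=x_1-x_0$ and $d:=c_1-c_0$. A tangent vector with $u+\epsilon\alpha=p$ and $\beta-\eta h=d$ satisfies $\ip u\alpha\le\ip p\alpha$. At a regular point of $K$ it therefore lies in the closed convex set
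$$C:=\{(w,q)\mid\|w\|^2\le20\ell\ip p\alpha+68\ell^2\|d\|^2\}.$$
Consider \eqref{sys} for $\Theta=(x+\epsilon a,c)$ and the increment $(p,d)$. Each solution satisfies
$$\|z-z_0\|^2\le20\ell\|p\|\|a-a_0\|+68\ell^2\|d\|^2,\qquad b=c_0+sd+\eta y .$$
Since $a$ is bounded on $K$, the pair $(z,b)$ is small, uniformly in $\epsilon$ and $s$. By \eqref{small}, so is $a$. All solutions thus lie in a compact subset of $K$ that does not depend on $\epsilon$ and shrinks to $0$ with $(\gamma_0,x_1,c_1)$.

Lemma \ref{cont}(a) gives $\gamma^\epsilon\in K$ with
$$x^\epsilon+\epsilon a^\epsilon=x_1+\epsilon a_0,\qquad c^\epsilon=c_1,\qquad\gamma^\epsilon-\gamma_0\in C .$$
Any cluster point $\gamma_1$ as $\epsilon\downarrow0$ has the required properties.

{\bf Step 3:} \emph{$G_x$ is concave on a fixed ball around $0$ for all small $x$.}

By \eqref{small}, we can choose $r_0>0$ so small that all points of $\Gamma$ with $\|x\|,\|\xi\|\le r_0$ lie in a compact subset of $Z\times V$, in the interior of the region where Step 2 applies. For $\|x\|\le r_0$ define the slice
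$$K_x:=\{(y,b)\in\Gamma_x\mid\|\xi\|<r_0,\ (x,y,a,b)\in K\text{ for some }a\}.$$
It is closed in $\Gamma_x\cap\{\|\xi\|<r_0\}$. Step 2 with $\gamma_0=0$ shows that $K_x$ is nonempty for small $x$. Step 2 with $x_1=x_0=x$ shows that $c$ is open on $K_x$.

By \eqref{reg}, the set $K\setminus K_0$ is null. Its image under the Lipschitz map $\gamma\mapsto(x,\xi)$ is null in $\R^{n+m}$. By Fubini's theorem, for almost every $x$, almost every point $(y,b)$ of $K_x$ comes from $K_0$. At such a point, $y$ is a local maximizer of $F(x,\cdot)-\ip b\cdot$.

Fix a small $x$ with this property. Proposition \ref{quot}, applied to $F(x,\cdot)$, shows that at almost every point of $K_x$ all tangent vectors $(h,\beta)$ of $\Gamma_x$ satisfy $\ip h\beta\le0$. For $\theta_1,\theta_2>0$ they then satisfy
$$\|\theta_1h-\theta_2\beta\|^2\ge\theta_1^2\|h\|^2+\theta_2^2\|\beta\|^2 .$$
So the maps on the segment from $-c=\eta y-b$ to $\xi=y-tb$ are uniformly nonsingular on $K_x$. By Lemma \ref{cont}(b), $\xi$ is open on $K_x$.

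The image of $K_x$ in the ball $\{\|\xi\|<r_0\}$ is now nonempty, open and relatively closed. It is therefore the whole ball. Since $\ip{h-t\beta}\beta\le0$, we get $\nabla^2G_x\preceq0$ almost everywhere on this ball. As $G_x$ is $C^{1,1}$, it is concave there. By continuity, this extends from almost every small $x$ to every small $x$.

{\bf Step 4:} \emph{Conclusion.}

Let $\gamma_0\in K$ and $\gamma_1\in K_0$ be close to $0$. Step 2 gives a point $\gamma'\in K$ near $0$ that has the coordinates $(x_1,c_1)$ and satisfies \eqref{star} in place of $\gamma_1$. By Step 3 and Lemma \ref{value}(a), $(y',b')=(y_1,b_1)$. Since $z_1$ is a calm local minimax point, Proposition \ref{nec}(ii) gives $a'=a_1$. Hence $\gamma'=\gamma_1$. By density, \eqref{star} holds for all $\gamma_0,\gamma_1\in K$ near $0$.

It follows that $(a,c)$ is injective on $K$ near $0$. By Lemma \ref{cont}(b), so is $v$. Together with \eqref{aubin}, this shows that $M$ has a single-valued localization $z(\cdot)$ with Lipschitz constant $\ell$.

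As in \cite{BR}, we now use invariance of domain. The map $v\mapsto z(v)-tv$ is continuous and injective, so its image is a neighborhood of $0$. Thus the points $(z(v),v)$ fill a neighborhood of $0$ in $\Gamma$. Since $M\subseteq\Sc\subseteq\Sl\subseteq\Sk$, this proves (a).

Statement (b) is \eqref{inner}. All points of $\Gamma$ near $0$ now belong to $K_0$, so $(x,c)$ determines $\gamma$ there. By Step 2 and compactness, $\gamma\mapsto(x,c)$ is a homeomorphism between neighborhoods of $0$. Finally,
$$V_v(x)=W\big(x,b-\eta y(v)\big)-\ip ax-\tfrac\eta2\|y(v)\|^2,$$
and (c) follows from Lemma \ref{value}(b).
\end{proof}

The convexity in Theorem \ref{main} can be used to compute $\bar z$. Given $y_j$ near $\bar y$, let $z_{j+1}$ solve
$$\min_{x\in\B_{r'}(\bar x)}\ \max_{y\in\B_r(\bar y)}\ F(x,y)-\frac\eta2\|y-y_j\|^2 .$$
By Lemma \ref{value}, the outer problem is strongly convex. Its solution is the point of $\Gamma$ with $a=0$ and $b=\eta(y_{j+1}-y_j)$. Hence $\|z_{j+1}-\bar z\|\le\frac13\|y_{j+1}-y_j\|$, which gives $\|z_{j+1}-\bar z\|\le\frac12\|y_j-\bar y\|$.

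We turn to the second-order characterization, for which a common calmness modulus is required.

\begin{theorem}[second-order characterization]\label{second}
Consider problem \eqref{free}, and let $0\in\partial F(\bar z)$. The following statements are equivalent.
\begin{itemize}
\item[(i)] For some $\kappa$, the mapping $S_\kappa$ has the Aubin property around $(0,\bar z)$.
\item[(ii)] For some $\kappa$, the mappings $S_\kappa$ and $\Sk$ have a common single-valued Lipschitz localization $z(\cdot)$ with $z(0)=\bar z$.
\item[(iii)] For some $\kappa$ and $\ell$, conditions {\rm(Q1)}, {\rm(Q2)}$_\kappa$ and {\rm(Q3)}$_\ell$ hold at every regular point of $\Gamma$ near $(\bar z,0)$.
\item[(iv)] For some $\kappa$ and $\ell$, these conditions hold at almost every point of $\Gamma$ near $(\bar z,0)$.
\end{itemize}
In this case the Lipschitz modulus of $z(\cdot)$ at $0$ is the infimum of the constants $\ell$ admissible in {\rm(iv)}.
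\end{theorem}

\begin{proof}
Theorem \ref{main} gives (i)$\Rightarrow$(ii), and the converse is clear. The implication (ii)$\Rightarrow$(iii) follows from Proposition \ref{nec}(iii), with $\ell$ any positive Lipschitz constant of $z(\cdot)$. Clearly (iii)$\Rightarrow$(iv).

Assume that (iv) holds on an open neighborhood $K$ of $0$ in $\Gamma$. Let $\mathcal T$ be the closure, in the Grassmannian, of the set of tangent spaces at the points where the three conditions hold. Each $T\in\mathcal T$ satisfies \eqref{key}, \eqref{key2}, (Q3)$_\ell$ and
\begin{equation}\label{lim}
\ip wq\le L\|w\|^2,\qquad u=0\ \Longrightarrow\ \ip h\beta\le0 .
\end{equation}
The last property passes to limits because, by \eqref{key2}, the spaces are graphs of uniformly bounded linear maps of $(u,d)$.

Consider the polygonal path of linear maps
$$(x-ta,\xi)\ \longrightarrow\ (x,\xi)\ \longrightarrow\ (x,-c)\ \longrightarrow\ (a,-c)\ \longrightarrow\ (a,-b).$$
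We claim that every map on this path is injective on every $T\in\mathcal T$. Let $(w,q)\in T$ lie in the kernel of such a map. For some $s\in[0,1]$, one of the following four cases occurs.
\begin{itemize}
\item On the first segment, $u=st\alpha$ and $h=t\beta$. Then $\ip wq\ge\|w\|^2/t$, so $w=0$ by \eqref{lim} and $tL<1$.
\item On the second, $u=0$ and $\beta$ is a positive multiple of $h$. Then $w=0$ by \eqref{lim}.
\item On the third, $(1-s)u+s\alpha=0$ and $d=0$. Then $\ip u\alpha\le0$, so $w=0$ by \eqref{key}.
\item On the fourth, $\alpha=0$ and $\beta=s\eta h$. Then $w=0$ by (Q3)$_\ell$.
\end{itemize}
In each case $\beta=0$ as well, and then $\alpha=0$ by \eqref{key2}. This proves the claim. By compactness, the maps on the path are uniformly nonsingular on $K$.

The path starts at the chart $\zeta$, which is open and injective on $K$. By Lemma \ref{cont}(b), each of $(x,\xi)$, $(x,c)$ and $v$ is a bi-Lipschitz chart of $\Gamma$ near $0$. In particular, $\Sk$ has a single-valued Lipschitz localization $z(\cdot)$. By (Q3)$_\ell$, its derivative has norm at most $\ell$ almost everywhere. This also yields the formula for the Lipschitz modulus.

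It remains to show that $z(v)$ is a calm local minimax point with a modulus independent of $v$. In the chart $(x,\xi)$, \eqref{lim} gives $\nabla^2G_x(\xi)\preceq0$ for almost every small $(x,\xi)$. Hence $G_x$ is concave on a fixed ball for almost every small $x$, and so for every small $x$. In the chart $(x,c)$, integrating \eqref{key} along almost every segment gives \eqref{star}, which extends to all nearby pairs by continuity. Thus Lemma \ref{value} applies.

By \eqref{inner}, $y(v)$ is a local maximizer of $F_v(x(v),\cdot)$. For $x$ near $x(v)$, let $y_x$ be the $y$-component of the point of $\Gamma$ with coordinates $(x,c)$, where $c=b-\eta y(v)$. Define $V_v$ as in Theorem \ref{main}. Lemma \ref{value} gives
$$F_v(x,y_x)\ge V_v(x)\ge V_v(x(v))=F_v(z(v)).$$
Since the chart $(x,c)$ is bi-Lipschitz, $\|y_x-y(v)\|\le\kappa'\|x-x(v)\|$ with $\kappa'$ independent of $v$. This proves (ii).
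\end{proof}

When the variable $x$ is absent, the equivalence of (ii) and (iii) is a form of the known second-order characterization of tilt stability \cite{GO,PR98}. When both players are present, the set of Hessians satisfying (Q1)--(Q3) is not convex. For example, it contains the Hessians of $xy$ and $-xy$, whose average is zero. This is why we pass through intermediate charts instead of applying Clarke's inverse function theorem directly.

\section{Set constrained systems}\label{sec5}

We return to \eqref{minimax}. Fix $\bar z\in\gph Y$ and make the following assumption.
\begin{itemize}
\item[(A)] Near $\bar z$, the function $f$ is weakly concave and $\varphi$ is $C^{1,1}$. The set $D$ is closed and convex. Robinson stability holds at $\bar z$: there is $k>0$ with $\dist(y,Y(x))\le k\dist(\varphi(x,y),D)$ for all $(x,y)$ near $\bar z$.
\end{itemize}
Robinson stability follows from Robinson's constraint qualification for the inner problem, and in particular from MFCQ \cite{GM}. For linear systems with $Y(x)\ne\emptyset$ near $\bar x$, it follows from Hoffman's error bound.

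A feasible point $z$ belongs to $\Sk(v)$ if $v\in\partial f(z)-\nabla\varphi(z)^T\nu$ for some $\nu$ in the normal cone $N_D(\varphi(z))$. The multiplier $\nu$ is not part of the solution and need not be unique.

Let $l$ be a Lipschitz constant of $f$ and $\varphi$ near $\bar z$, and put
\begin{equation}\label{pen}
F(z):=f(z)-k(l+2)\dist(\varphi(z),D).
\end{equation}
If $\sigma_D$ is the support function of $D$, then $\dist(\varphi(z),D)=\sup_{\|\nu\|\le1}\{\ip\nu{\varphi(z)}-\sigma_D(\nu)\}$. Hence $F$ is weakly concave near $\bar z$.

\begin{proposition}[exact penalization]\label{exact}
Under {\rm(A)}, each of the mappings $\Sk$, $\Sl$ and $\Sc$ has the same graph near $(0,\bar z)$ for \eqref{minimax} as for \eqref{free} with $F$ given by \eqref{pen}. A calmness modulus $\kappa$ for either problem gives the modulus $\kappa+kl(1+\kappa)$ for the other.
\end{proposition}

\begin{proof}
For $z=(x,y)$ near $\bar z$, let $y'$ be a point of $Y(x)$ nearest to $y$. If $\|v\|\le1$, Robinson stability gives
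\begin{equation}\label{gain}
F_v(x,y')=f_v(x,y')\ge F_v(x,y)+\|y'-y\|.
\end{equation}
If $(z,v)\in\Gamma$, then \eqref{wc} and \eqref{gain} imply $\|y'-y\|\le\frac L2\|y'-y\|^2$. Hence $y'=y$ when $z$ is close to $\bar z$. So all points of $\Gamma$ near $(\bar z,0)$ are feasible, and by the chain rule they are KKT points of the constrained problem. By Proposition \ref{nec}(i), nearby local minimax points of \eqref{free} are feasible too.

Now let $\hat z$ be feasible and close to $\bar z$. Then $\|y'-y\|\le kl\|z-\hat z\|$. If $\hat z$ is a KKT point of the constrained problem, then $f_v(z)\le f_v(\hat z)+o(\|z-\hat z\|)$ for feasible $z$. By \eqref{gain}, the same inequality holds for $F_v$ and all $z$, so $(\hat z,v)\in\Gamma$.

The replacement $y\mapsto y'$ also shows that $\hat y$ is a local maximizer in one inner problem if and only if it is one in the other. It turns a response for \eqref{free} into a feasible response, with the stated modulus. Conversely, a feasible response is a response for \eqref{free}.
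\end{proof}

\begin{theorem}[set-constrained systems]\label{constrained}
Consider \eqref{minimax} under {\rm(A)}.
\begin{itemize}
\item[(a)] If a mapping $M\subseteq\Sc$ has the Aubin property around $(0,\bar z)$, then $M$, $\Sc$, $\Sl$ and $\Sk$ have a common single-valued Lipschitz localization. Statements {\rm(b)} and {\rm(c)} of Theorem \ref{main} hold with $f$ in place of $F$, the maxima being taken over feasible $y$.
\item[(b)] If $\bar z$ is a KKT point, then the conclusions of Theorem \ref{second} hold for \eqref{minimax}, with $\Gamma$ and $Q$ defined by \eqref{pen}.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{exact}, the part of $M$ near $(0,\bar z)$ consists of calm local minimax points of \eqref{free}, so Theorem \ref{main} applies. By Lemma \ref{value}, the maximizers in that theorem come from points of $\Gamma$ near $(\bar z,0)$, and are therefore feasible. This proves (a), and with it the equivalence of (i) and (ii) in Theorem \ref{second} for \eqref{minimax}. By Proposition \ref{exact}, statement (ii) is the same for both problems. This proves (b).
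\end{proof}

In contrast with \cite{DZ21}, the conditions in (b) are necessary as well as sufficient for the stability considered here. They also allow nonsmooth objectives and nonpolyhedral sets $D$, such as the semidefinite cone. For the problems described in the introduction they become explicit.

\begin{corollary}[quadratic objective and linear coupled constraints]\label{poly}
Let $f$ be quadratic with Hessian $A$, let $\gph Y$ be a convex polyhedron described by linear constraints, and let $Y(x)\ne\emptyset$ near $\bar x$. Let $\bar z$ be a KKT point. Then $\Sc$ has the Aubin property around $(0,\bar z)$ if and only if {\rm(P1)--(P3)} hold.
\end{corollary}

\begin{proof}
By the reduction lemma for polyhedra \cite[Lemma 2E.4]{DR09}, the points of $\Gamma$ near $(\bar z,0)$ are the pairs $(\bar z+w,Aw-\nu)$ with $(w,\nu)\in\gph N_{\mathcal K}$ small. This graph is the union of the $(n+m)$-dimensional cones $\Phi\times(\mathcal K^\circ\cap\Phi^\perp)$, where $\Phi$ runs over the faces of $\mathcal K$ and $\mathcal K^\circ$ is the polar cone. Hence, at almost every point, $Q$ is the form $\ip w{Aw}$ on $E=\operatorname{span}\Phi$ for some face $\Phi$. Each face occurs on a set of positive measure in every neighborhood of $(\bar z,0)$. The smallest of these subspaces is $\mathcal K^-$ and the largest is $\mathcal K^+$.

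Suppose that $\Sc$ has the Aubin property. By Theorem \ref{constrained}(a) and Proposition \ref{nec}(iii), conditions (Q1)--(Q3) hold for each face. The choice $E=\mathcal K^+$ gives (P1) and (P3). Lemma \ref{alg} with $E=\mathcal K^-$ gives (P2).

Conversely, assume (P1)--(P3), and let $\mathcal K^-\subseteq E\subseteq\mathcal K^+$. Then (Q1) holds. Since $\mathcal K^-$ projects onto $\R^n$, (P2) and compactness of the unit sphere give (Q2)$_\kappa$ for some $\kappa$.

To prove (Q3), let $w=(u,h)\in E$ satisfy $Aw\perp E$. If $u\ne0$, take $w'=(u,h')$ from (P2). Then (P1) gives
$$0<\ip{w'}{Aw'}=\ip{w'-w}{A(w'-w)}\le0,$$
which is impossible. So $u=0$. Since $\ip w{Aw}=0$, (P1) shows that $Aw$ is orthogonal to every $(0,h')\in\mathcal K^+$. These vectors, together with $\mathcal K^-$, span $\mathcal K^+$. Hence $w=0$ by (P3). As there are finitely many faces, (Q3)$_\ell$ holds for one $\ell$, and Theorem \ref{constrained}(b) applies.
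\end{proof}

For instance, (P1)--(P3) hold at the origin for $f=xy_1-x^2-y_2^2$ and $Y(x)=\{y\in\R^2\mid y_2\le x\}$. The inner problem there satisfies neither strict complementarity nor the second-order sufficient condition.

An outer constraint $\phi(x)\in C$, with $\phi$ of class $C^2$ and $C$ closed and convex, can be included in Lagrangian form. Locally we may take $C$ compact. The function
$$F(x,y)+\ip{\nu'}{\phi(x)}-\sigma_C(\nu')$$
is then weakly concave, and Section \ref{sec4} applies with $(y,\nu')$ as the maximizing variable. A tilt in $\nu'$ shifts $C$. The added terms are nonpositive for feasible $x$ and vanish at a maximizing $\nu'$. Hence every calm local minimax point of this function gives one of the constrained problem. We do not claim the converse.

Finally, we show that $\Sc$ cannot be replaced by $\Sl$ or $\Sk$ in Theorem \ref{constrained}(a). For $w=(\rho\cos\theta,\rho\sin\theta)\in\R^2$, put
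$$\chi(w):=w_1^2-w_2^2=\rho^2\cos2\theta,\qquad e(w):=\rho^2\cos4\theta .$$
The function $e$ is $C^{1,1}$ and is smooth away from $0$. It plays the role of the piecewise quadratic function in \cite[Example BE.4]{KK}. In the polar frame,
$$\nabla^2e=\begin{pmatrix}2\cos4\theta&-4\sin4\theta\\-4\sin4\theta&-14\cos4\theta\end{pmatrix},$$
and $\tau=(\sin2\theta,\cos2\theta)$ is a unit tangent to the level curve of $\chi$. Direct calculation gives
\begin{equation}\label{exineq}
\det\nabla^2e\le-16,\qquad\ip\tau{\nabla^2e\,\tau}=-4-6\cos4\theta-4\cos^24\theta\le-\tfrac74 .
\end{equation}

For small $a\in\R$, let $\Psi_a:=\nabla(e-a\chi)$. This map is positively homogeneous, and away from $0$ its Jacobian has a uniformly bounded inverse. Hence $\|w\|\le C_1\|\Psi_a(w)\|$ for a constant $C_1$, and $\Psi_a$ is a covering map of the punctured plane. In complex notation, $\Psi_0=\rho\,(3\exp(-3i\theta)-\exp(5i\theta))$, which has winding number $-3$. So the equation
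\begin{equation}\label{three}
\Psi_a(w)=b'
\end{equation}
has exactly three solutions for $b'\ne0$, and only the solution $0$ for $b'=0$.

Along a segment of small parameters $(a,b')$ that avoids $\{b'=0\}$, the solutions move with uniformly bounded speed, by the implicit function theorem. Such segments are dense, and the solution set is continuous. It is therefore Lipschitz in the Hausdorff distance near $(a,b')=0$.

\begin{example}[calmness cannot be dropped]\label{ex1}
Let $x\in\R$, $y=(w,y_3)\in\R^3$, and
$$f(x,y):=e(w)+y_3,\qquad Y(x):=\{y\mid y_3\le4(x-\chi(w)),\ \ y_3\le-4(x-\chi(w))\}.$$
MFCQ holds, so (A) holds at $\bar z=0$. Consider a small tilt $v=(a,b',b_3)$. At a KKT point the multipliers satisfy $\nu_1+\nu_2=1-b_3$ and $4(\nu_1-\nu_2)=a$, so both are positive. It follows that
$$\Sk(v)=\{(\chi(w),w,0)\mid w\text{ solves }\eqref{three}\}.$$
We check that all these points are local minimax points.

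Suppose that $w\ne0$. The inner constraint gradients are then linearly independent, and strict complementarity holds. By \eqref{exineq}, $\nabla^2(e-a\chi)$ is negative on $\tau$ and has negative determinant. The inner local solution is thus a smooth function of $x$. The resulting value function is stationary, and its second derivative is
$$\max\{\ip h{\nabla^2(e-a\chi)(w)h}\mid\ip{\nabla\chi(w)}h=1\}>0 .$$
So the point is a local minimax point.

Suppose that $w=0$, so that $b'=0$. Since $e(w')\le2|\chi(w')|-\|w'\|^2$ for all $w'$, we have $f_v(0,\cdot)\le0$ on $Y(0)$. For $x>0$ use the response $(\sqrt x,0,0)$, and for $x<0$ use $(0,\sqrt{-x},0)$. In both cases $f_v=|x|-ax\ge0$. So the origin is a local minimax point.

Therefore $\Sl=\Sk$ for small $v$. This mapping has the Aubin property around $(0,0)$, and it takes three values near $0$ whenever $b'\ne0$. The origin is not calm, since every feasible $y=O(|x|)$ gives $f(x,y)\le-4|x|+O(x^2)$.
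\end{example}

\begin{example}[the Aubin property of the KKT mapping is not enough]
Let $n=m=1$ and $f(x,y):=-e(x,y)$, without constraints. Since $f(0,y)=-y^2$ and $f(x,x)=2x^2$, the origin is a calm local minimax point with second-order growth for both players. Yet $\Sk(v)=\Psi_0^{-1}(-v)$ has the Aubin property and is three-valued for $v\ne0$. By Theorem \ref{main}, $\Sc$ does not have the Aubin property there.
\end{example}

\section{Concluding Remarks}\label{sec6}

For minimax problems with an unconstrained outer variable that satisfy assumption (A), we have shown that the Aubin property of the calm local minimax points forces local uniqueness, and that this fails for local minimax points and for KKT points. With a common calmness modulus, the Aubin property is equivalent to uniform second-order conditions at nearby KKT points. These results give a reason to single out calm local minimax points that goes beyond optimality conditions. Whether Theorem \ref{constrained}(a) holds for a closed convex outer constraint set, without passing to the Lagrangian form, remains open.

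\end{document}
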